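# A short proof of weak convergence for copula estimators under bivariate censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gribkova and Lopez built a discrete and two kernel copula estimators from a weighted estimator of a joint distribution function, and stated that the three copula processes converge weakly in $\ell^\infty([0,1]^2)$. We derive the three limits from two short deterministic lemmas. As they do, we assume that the underlying estimator satisfies a functional central limit theorem, that the copula has continuous partial derivatives and, for the kernel estimators, that second order smoothness and undersmoothing conditions hold. Their invariance, Donsker and moment conditions on the weights are not needed. Two conditions missing from their statements are made explicit: the total mass of the estimator is $1+o_P(n^{-1/2})$, and the transformation used by the second kernel estimator has a Lipschitz derivative. Examples show that the statements fail if either condition is simply omitted.

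**Key words:** Copula, bivariate censoring, weak convergence, approximate quantiles, kernel smoothing.

# 1 Introduction

A bivariate distribution function $F$ with continuous margins $F_1,F_2$ can be written as $F(t_1,t_2)=\mathfrak C(F_1(t_1),F_2(t_2))$ for a unique copula $\mathfrak C$ (Sklar (1959)). With complete data, the usual estimator of $\mathfrak C$ is the empirical copula of Deheuvels (1979). Gribkova and Lopez (2013), cited below as GL, adapted it to censored data, together with the kernel estimators of Fermanian et al. (2004) and Omelka et al. (2009). Their main result, Theorems 3.2 and 4.4, is that the three copula processes have the same Gaussian weak limit. This note gives a simpler proof of that result. Their rates for copula densities are a separate question, which we do not treat.

For the discrete estimator, GL reduce to uniform margins and quote the Hadamard differentiability of the copula map. The most economical proofs we know of this kind of result are those of Segers (2012, Proposition 3.1), Bücher and Volgushev (2013, Theorem 2.4) and Segers (2015, Theorem 2.3). Each has two stages. The first is a limit theorem for the marginal quantile functions, taken from the Bahadur–Kiefer theorem or obtained by differentiating the inverse map. The second is an expansion of $\mathfrak C$, whose remainder is bounded separately in the interior of the square and near its edges.

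For the kernel estimators, GL use i.i.d. representations of the weights, several Donsker classes and a tail argument. For the second one they also expand the kernel around the unobserved transformed variables.

Our proof makes three simplifications.

1. We compare the joint and marginal estimation errors at one and the same point. This point only has to be an approximate quantile, so no limit theorem for quantile functions is needed. One computation then covers the plug-in, rank-based and smoothed plug-in estimators, with no reduction to uniform margins.
2. We never compare the values of a partial derivative of $\mathfrak C$ at two points. We compare the values of its product with the limiting marginal error. This product is uniformly continuous on the closed square, so there is no remainder to analyze near the edges.
3. Both kernel estimators come from one averaging operator, applied before the copula is formed in one case and after it in the other. The weights never have to be analyzed.

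Several ingredients are borrowed. The splitting of the error into two terms is classical; see Stute (1984) and Segers (2012). The continuity of the product in point 2 was observed by Segers (2012), who used it to show that the limit has continuous paths. Our bound on jumps is the one behind the lemma of Vervaat (1972) and Lemma 4.3 of Segers (2015). The latter paper also passes to deterministic sequences as we do.

The smoothing lemma is an elementary form of an argument in van der Vaart (1994) and Fermanian et al. (2004, Lemma 7). We take from Segers et al. (2017) the idea of treating a smooth copula estimator as an average of the empirical copula; see also Kojadinovic and Yi (2024) and Kojadinovic and Martini (2026). What we add is the shortcut in points 1 and 2, its use for all the estimators at once, and the corrections to the hypotheses.

Section 2 sets out the model. Sections 3 and 4 treat the discrete and the smooth estimators. Section 5 compares our hypotheses with those of GL and shows why two additions are needed. The Appendix checks two regularity facts that GL use without proof.

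# 2 Model and assumptions

## 2.1 General setup

Let $(T_1,T_2)$ have distribution function $F$, with continuous margins and copula $\mathfrak C$. Given censoring variables $C_1,C_2$, put $Y_j=\min(T_j,C_j)$ and $\delta_j=\mathbf 1\{T_j\le C_j\}$. From $n$ independent copies of these observations, $F$ is estimated by

$$\mathbb F_n(t)=\frac1n\sum_{i=1}^n W_{in}\mathbf 1\{Y_{1i}\le t_1,\ Y_{2i}\le t_2\}. \tag{2.1}$$

As in GL, the random weights $W_{in}$ are nonnegative, and they vanish unless $\delta_{1i}=\delta_{2i}=1$. The total mass is $m_n=n^{-1}\sum_iW_{in}$.

A bivariate distribution function $A$ may have any finite total mass, and is extended to $[-\infty,\infty]^2$ by taking limits. Its margins are $A_1=A(\cdot,\infty)$ and $A_2=A(\infty,\cdot)$. Inverses are defined by $A_j^{-1}(u)=\inf\{x\in\mathbb R:A_j(x)\ge u\}$, with $\inf\emptyset=\infty$. We write $I=[0,1]^2$ and $\mathbf F(t)=(F_1(t_1),F_2(t_2))$, and $\|\cdot\|$ is the supremum norm.

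**Assumption 1** *In $\ell^\infty(\mathbb R^2)$, $\mathbb H_n:=\sqrt n(\mathbb F_n-F)\rightsquigarrow\mathbb G_F$, a tight Gaussian process.*

**Assumption 2** *For $j=1,2$, the derivative $\partial_j\mathfrak C$ exists and is continuous on $\{w\in I:0<w_j<1\}$.*

**Assumption 3** *$m_n=1+o_P(n^{-1/2})$.*

Assumption 1 is Assumption 1 of GL. Assumption 2 is due to Segers (2012), and is weaker than continuity of the derivatives on all of $I$. Where $w_j\in\{0,1\}$, we define $\partial_j\mathfrak C(w)$ as the upper one-sided derivative. A copula is nondecreasing and 1-Lipschitz in each variable, so $0\le\partial_j\mathfrak C\le1$ on $I$. When $\mathbb G_F$ is centered, Assumption 3 is necessary for the conclusions (Proposition 5.1).

The next lemma, proved in section 6.1, serves to define the limit. Bücher and Volgushev (2013) and Segers (2015) take its continuity statement as a hypothesis.

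**Lemma 2.1** *Under Assumption 1, almost surely $\mathbb G_F=\mathbb Z^*\circ\mathbf F$ for a unique continuous function $\mathbb Z^*$ on $I$. Moreover, $\sqrt n(m_n-1)\rightsquigarrow\mathbb Z^*(1,1)$.*

For a continuous function $a$ on $I$, set $a_1=a(\cdot,1)$, $a_2=a(1,\cdot)$ and

$$La(w)=a(w)-a_1(w_1)\,\partial_1\mathfrak C(w)-a_2(w_2)\,\partial_2\mathfrak C(w).$$

The limit process of GL is $\mathbb Z_{\mathfrak C}=L\mathbb Z^*$. It is tight and Gaussian, because $L$ is linear and $\|La\|\le3\|a\|=3\|a\circ\mathbf F\|$.

## 2.2 Reduction to deterministic sequences

We use the extended continuous mapping theorem (van der Vaart (1998), Theorem 18.11) in the following form. Let $\mathbb D_0,\mathbb D_1,\dots$ be subsets of a metric space, and let $g_n$ map $\mathbb D_n$ into a second metric space, with $g_0$ continuous. Suppose that $g_n(x_n)\to g_0(x)$ along every subsequence on which $x_n\in\mathbb D_n$ and $x_n\to x\in\mathbb D_0$. If $X_n\rightsquigarrow X$, with $X_n$ in $\mathbb D_n$ and $X$ in $\mathbb D_0$, then $g_n(X_n)\rightsquigarrow g_0(X)$.

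Each copula process below is a function $g_n$ of $\mathbb H_n$. Under Assumptions 1 and 3, Lemma 2.1 allows us to take

$$\mathbb D_0=\{a\circ\mathbf F: a\text{ continuous on }I,\ a(1,1)=0\},\qquad g_0(a\circ\mathbf F)=La.$$

We may therefore treat $\mathbb F_n$ as a *deterministic* sequence of distribution functions, each with finitely many atoms and no other mass, such that

$$\sqrt n(\mathbb F_n-F)\to a\circ\mathbf F\ \text{ uniformly},\qquad a\text{ continuous on }I,\quad a(1,1)=0. \tag{2.2}$$

We must then show that the copula process tends uniformly to $La$. All our arguments apply equally to subsequences.

By taking limits, the uniform convergence in (2.2) extends to $[-\infty,\infty]^2$. In particular, $a_j(0)=a_j(1)=0$ and $m_n=1+o(n^{-1/2})$.

# 3 Discrete copula estimators

## 3.1 Definition of the estimators

For $w\in I$, the plug-in estimator of GL and its rank-based version are

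$$\mathfrak C_n(w)=\mathbb F_n\big(\mathbb F_{1n}^{-1}(w_1),\mathbb F_{2n}^{-1}(w_2)\big),$$

$$\tilde{\mathfrak C}_n(w)=\frac1n\sum_{i=1}^nW_{in}\mathbf 1\{\mathbb F_{1n}(Y_{1i})\le w_1,\ \mathbb F_{2n}(Y_{2i})\le w_2\},$$

where $\mathbb F_{1n},\mathbb F_{2n}$ are the margins of $\mathbb F_n$.

## 3.2 Weak convergence

**Theorem 3.1** *Under Assumptions 1 to 3, both $\mathbb Z_n=\sqrt n(\mathfrak C_n-\mathfrak C)$ and $\sqrt n(\tilde{\mathfrak C}_n-\mathfrak C)$ converge weakly to $\mathbb Z_{\mathfrak C}$ in $\ell^\infty(I)$.*

The main step is the following lemma.

**Lemma 3.2** *Let Assumption 2 hold, and let distribution functions $A_n$ satisfy (2.2) in place of $\mathbb F_n$. For each $w\in I$, choose a point $t=t^n(w)\in[-\infty,\infty]^2$ such that, uniformly in $w$,*

$$A_{jn}(t_j)=w_j+o(n^{-1/2}),\qquad j=1,2. \tag{3.1}$$

*Then $La$ is continuous, and $\sqrt n\{A_n(t^n(w))-\mathfrak C(w)\}\to La(w)$ uniformly on $I$.*

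**Proof.** The product $b_j(w)=a_j(w_j)\,\partial_j\mathfrak C(w)$ is continuous on $I$, since its second factor is bounded and can be discontinuous only where the first vanishes. So $a$, $b_1$, $b_2$ and $La=a-b_1-b_2$ are uniformly continuous.

All error terms below are uniform in $w$. Put $p=\mathbf F(t)$. Evaluating (2.2) at $t$, $(t_1,\infty)$ and $(\infty,t_2)$, and using (3.1), we get

$$\sqrt n\{A_n(t)-\mathfrak C(p)\}=a(p)+o(1),\qquad \sqrt n(w_j-p_j)=a_j(p_j)+o(1). \tag{3.2}$$

In particular, $p-w\to0$. Apply the mean value theorem to one coordinate at a time. It gives points $\xi^1,\xi^2$ in the rectangle with opposite corners $p$ and $w$ such that

$$\begin{aligned}
\sqrt n\{\mathfrak C(w)-\mathfrak C(p)\}&=\sum_j a_j(p_j)\,\partial_j\mathfrak C(\xi^j)+o(1)\\
&=\sum_jb_j(\xi^j)+o(1)=\sum_jb_j(w)+o(1).
\end{aligned}$$

The three equalities use, in turn, (3.2), the uniform continuity of $a_j$, and that of $b_j$. Subtract this from the first relation in (3.2), and use $a(p)=a(w)+o(1)$. ■

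Generalized inverses always satisfy (3.1). Indeed, let $\Delta_n$ be the largest jump of $A_{1n}$ and $A_{2n}$. Since $\sqrt nA_{jn}$ is uniformly within $o(1)$ of the continuous function $\sqrt nF_j+a_j\circ F_j$, we have $\Delta_n=o(n^{-1/2})$. Each $A_{jn}$ rises from $0$ to $A_n(\infty,\infty)$ with jumps of at most $\Delta_n$. Hence, for $0\le u\le1$,

$$|A_{jn}(A_{jn}^{-1}(u))-u|\le\Delta_n+\{u-A_n(\infty,\infty)\}_+=o(n^{-1/2}). \tag{3.3}$$

**Proof of Theorem 3.1.** Assume (2.2), and apply Lemma 3.2 to $A_n=\mathbb F_n$. For $\mathfrak C_n$, take $t_j=\mathbb F_{jn}^{-1}(w_j)$ and use (3.3).

For $\tilde{\mathfrak C}_n$, let $t_j$ be the largest atom $x$ of $\mathbb F_{jn}$ with $\mathbb F_{jn}(x)\le w_j$, or $-\infty$ if there is none. Then $\tilde{\mathfrak C}_n(w)=\mathbb F_n(t)$. Either the next atom takes $\mathbb F_{jn}$ above $w_j$, or there is no next atom and $\mathbb F_{jn}(t_j)=m_n$. Thus $0\le w_j-\mathbb F_{jn}(t_j)\le\Delta_n+|1-m_n|$, and (3.1) holds. ■

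# 4 Smoothed copula estimators

## 4.1 Definition of the estimators

Let $k$ be a probability density on $\mathbb R^2$ with distribution function $K$, and let $h=h_n>0$ be a nonrandom bandwidth. For a bounded measurable function $f$ on $\mathbb R^2$, put

$$S_hf(t)=\int f(t-hs)\,k(s)\,ds.$$

The first smooth estimator of GL is $\hat{\mathfrak C}^1_n(w)=\hat{\mathbb F}^1_n\big((\hat{\mathbb F}^1_{1n})^{-1}(w_1),(\hat{\mathbb F}^1_{2n})^{-1}(w_2)\big)$, where

$$\hat{\mathbb F}_n^1(t)=\frac1n\sum_{i=1}^nW_{in}K\Big(\frac{t_1-Y_{1i}}h,\frac{t_2-Y_{2i}}h\Big).$$

The second depends on a continuous probability distribution function $\Phi$ on $\mathbb R$. It is $\hat{\mathfrak C}_n^2(w)=\hat{\mathbb F}_n^2(\Phi^{-1}(w_1),\Phi^{-1}(w_2))$, where

$$\hat{\mathbb F}_n^2(t)=\frac1n\sum_{i=1}^nW_{in}K\Big(\frac{t_1-\Phi^{-1}(\mathbb F_{1n}(Y_{1i}))}h,\frac{t_2-\Phi^{-1}(\mathbb F_{2n}(Y_{2i}))}h\Big).$$

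These formulas are for finite $t$, and values at infinite $t$ are again limits.

Write $\boldsymbol\Phi(t)=(\Phi(t_1),\Phi(t_2))$ and $F^\Phi=\mathfrak C\circ\boldsymbol\Phi$. We have $K((t-y)/h)=\int\mathbf 1\{y\le t-hs\}k(s)\,ds$, with the inequality read coordinatewise. Also, for real $x$, $\Phi^{-1}(u)\le x$ if and only if $u\le\Phi(x)$. These two facts give the exact identities

$$\hat{\mathbb F}_n^1=S_h\mathbb F_n,\qquad \hat{\mathbb F}_n^2=S_h(\tilde{\mathfrak C}_n\circ\boldsymbol\Phi). \tag{4.1}$$

## 4.2 Functional CLT for the smooth estimators

**Assumption 4** *The density $k$ has mean zero and a finite second moment, and $\sqrt n\,h^2\to0$.*

This covers the symmetric, compactly supported kernels of GL.

**Assumption 5** *The function $\Phi$ has a Lipschitz derivative. The copula is twice continuously differentiable on $(0,1)^2$, and for some constant $M$,*

$$|\partial_j\partial_l\mathfrak C(w)|\le\frac M{\sqrt{w_j(1-w_j)\,w_l(1-w_l)}},\qquad j,l\in\{1,2\}.$$

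The bounds on $\mathfrak C$ are those of GL. The condition on $\Phi$ holds for the normal and logistic laws, and is discussed in section 5.2.

**Theorem 4.1** *Let Assumptions 1, 3 and 4 hold, and put $\hat{\mathbb Z}_n^i=\sqrt n(\hat{\mathfrak C}_n^i-\mathfrak C)$.*

1. *If Assumption 2 holds and $F$ is twice differentiable with bounded second derivatives, then $\hat{\mathbb Z}_n^1\rightsquigarrow\mathbb Z_{\mathfrak C}$ in $\ell^\infty(I)$.*
2. *If Assumption 5 holds, then $\hat{\mathbb Z}_n^2\rightsquigarrow\mathbb Z_{\mathfrak C}$ in $\ell^\infty(I)$.*

Both parts use the same property of $S_h$.

**Lemma 4.2** *Let Assumption 4 hold, and let $B_n,B$ be bounded measurable functions on $\mathbb R^2$. Suppose that $\sqrt n(B_n-B)\to b$ uniformly, with $b$ bounded and uniformly continuous. Then $\sqrt n(S_hB_n-S_hB)\to b$ uniformly. If $B$ has a Lipschitz gradient, then also $\sqrt n(S_hB_n-B)\to b$ uniformly.*

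**Proof.** Since $S_h$ is an average,

$$\|\sqrt n\,S_h(B_n-B)-b\|\le\|\sqrt n(B_n-B)-b\|+\int\|b(\cdot-hs)-b\|\,k(s)\,ds.$$

The integral tends to zero by dominated convergence. If $\nabla B$ is $\Lambda$-Lipschitz, then $|B(t-hs)-B(t)+hs\cdot\nabla B(t)|\le\Lambda h^2|s|^2/2$. Integrating against $k$ gives $\|S_hB-B\|=O(h^2)=o(n^{-1/2})$. ■

Assumption 5 enters only through a chain rule computation, given in section 6.2.

**Lemma 4.3** *Assumption 5 implies Assumption 2, and it implies that $F^\Phi$ has a Lipschitz gradient.*

**Proof of Theorem 4.1.** Assume (2.2). Continuous univariate distribution functions are uniformly continuous, so $\mathbf F$ and $\boldsymbol\Phi$ are too.

*Part 1.* Apply Lemma 4.2 with $B_n=\mathbb F_n$, $B=F$ and $b=a\circ\mathbf F$. By (4.1), $\hat{\mathbb F}_n^1$ also satisfies (2.2). Lemma 3.2 and (3.3), with $A_n=\hat{\mathbb F}_n^1$, give $\hat{\mathbb Z}_n^1\to La$ uniformly.

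*Part 2.* By Lemma 4.3 and the proof of Theorem 3.1, $\sqrt n(\tilde{\mathfrak C}_n-\mathfrak C)$ tends uniformly to the continuous function $La$. Apply Lemma 4.2 with $B_n=\tilde{\mathfrak C}_n\circ\boldsymbol\Phi$, $B=F^\Phi$ and $b=(La)\circ\boldsymbol\Phi$. By (4.1),

$$\sqrt n(\hat{\mathbb F}_n^2-\mathfrak C\circ\boldsymbol\Phi)\to(La)\circ\boldsymbol\Phi$$

uniformly on $\mathbb R^2$, and hence on $[-\infty,\infty]^2$. Evaluate this at $t_j=\Phi^{-1}(w_j)$, where $\boldsymbol\Phi(t)=w$. ■

# 5 Comparison with the original hypotheses

Theorems 3.1 and 4.1 correspond to Theorems 3.2 and 4.4 of GL. We read their Theorem 4.4 as inheriting Assumption 1 and the differentiability of $\mathfrak C$ from their Theorem 3.2, which defines its limit. We take $\mathbb F_{jn}$ to be the margins of $\mathbb F_n$, as GL do in their section 3.1 and in the proof in their section 6.3, although their section 4.1 calls them Kaplan–Meier estimators.

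Their Assumptions 2, 3, 4 and 6 have not been used. Tail conditions may still be needed to verify Assumption 1 in a particular censoring model. We have added two conditions, which we now justify. These comments concern the preprint of April 24, 2013.

## 5.1 The total mass

If $m_n<1$, the margins of $\mathbb F_n$ never reach the levels in $(m_n,1]$. This matters when the missing mass is of order $n^{-1/2}$.

**Proposition 5.1** *Let Assumptions 1 and 2 hold.*

1. *If one of $\mathbb Z_n,\hat{\mathbb Z}_n^1,\hat{\mathbb Z}_n^2$ converges weakly to $\mathbb Z_{\mathfrak C}$, then $\mathbb Z^*(1,1)\ge0$ almost surely. If $\mathbb G_F$ is also centered, then Assumption 3 holds.*
2. *If $\partial_1\mathfrak C$ and $\partial_2\mathfrak C$ are continuous on all of $I$, then the process $w\mapsto\mathbb Z_n(w_1\wedge m_n,w_2\wedge m_n)$ converges weakly to $\mathbb Z_{\mathfrak C}$ in $\ell^\infty(I)$. If also $\mathbb Z^*(1,1)\ge0$ almost surely, then so does $\mathbb Z_n$.*
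3. *The normalized estimator $\mathbb F_n/m_n$, taken to be zero if $m_n=0$, satisfies Assumptions 1 and 3, with limit $\mathbb G_F-\mathbb Z^*(1,1)F$.*

Parts 1 and 2 yield the conclusion of GL's Theorem 3.2, under its original hypotheses, in every case in which that conclusion is true.

**Proof.** *Part 1.* Let $\Delta_n$ be the largest jump of the margins of $\mathbb F_n$. Then $\sqrt n\Delta_n$ is at most twice the distance from $\mathbb H_n$ to the bounded continuous functions. This distance tends to zero in probability, by Lemma 2.1 and the continuous mapping theorem.

The inequality in (3.3) gives $\mathfrak C_n(1,1)\le1+\Delta_n$ and $\hat{\mathfrak C}^1_n(1,1)\le1$. By (4.1), $\hat{\mathfrak C}_n^2(1,1)\le\|\tilde{\mathfrak C}_n\|\le1$. Each of the three convergences therefore forces $\mathbb Z_{\mathfrak C}(1,1)\le0$. Since $\partial_j\mathfrak C(1,1)=1$, we have $\mathbb Z_{\mathfrak C}(1,1)=-\mathbb Z^*(1,1)$. A centered nonnegative variable is zero, and Lemma 2.1 then gives Assumption 3.

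*Part 2.* Drop the constraint $a(1,1)=0$ from section 2.2. The functions $b_j$ in Lemma 3.2 are still continuous, now by hypothesis. At $w'=(w_1\wedge m_n,w_2\wedge m_n)$, the positive part in (3.3) vanishes. The proof of the lemma thus gives $\mathbb Z_n(w')=La(w')+o(1)=La(w)+o(1)$ uniformly, which proves the first claim.

Since $\mathfrak C_n(w)=\mathfrak C_n(w')$, we have $|\mathbb Z_n(w)-\mathbb Z_n(w')|\le2\sqrt n(1-m_n)_+$. This is $o_P(1)$ when $\mathbb Z^*(1,1)\ge0$.

*Part 3.* Apply the continuous mapping theorem and Slutsky's lemma to $\sqrt n(\mathbb F_n/m_n-F)=\{\mathbb H_n-\mathbb H_n(\infty,\infty)F\}/m_n$. ■

**Example 1: a mass that fluctuates.** Take independent $T_1,T_2$, no censoring, and $W_{in}=1+\rho_n$, where $\rho_n$ is Spearman's rank correlation. The weights are nonnegative and depend only on ranks. Recall the classical expansion

$$\sqrt n\rho_n=\frac{12}{\sqrt n}\sum_{i=1}^n\{F_1(T_{1i})-\tfrac12\}\{F_2(T_{2i})-\tfrac12\}+o_P(1).$$

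With Donsker's theorem, it gives Assumption 1 with a centered limit and $\mathbb Z^*(1,1)\sim N(0,1)$. All the hypotheses of GL's Theorem 3.2 hold, but its conclusion fails by part 1. Placing the missing mass at $(1,1)$ does not help, because the bound $\mathfrak C_n(1,1)\le1+\Delta_n$ remains true.

## 5.2 The transformation

Following Omelka et al. (2009), GL require only that $\Phi'$ and $\Phi'^2/\Phi$ be bounded. Their proof, however, applies their Theorem 4.1 to $F^\Phi$. That step needs their kernel and bandwidth conditions, and bounded second derivatives of $F^\Phi$. The last condition makes $\Phi'$ Lipschitz, because $\Phi=\lim_{y\to\infty}F^\Phi(\cdot,y)$. So Assumptions 4 and 5 ask no more than their proof does.

Our argument also gives the exact condition for an arbitrary continuous $\Phi$. Define the nonrandom bias

$$\beta_n(w)=\sqrt n\,(S_hF^\Phi-F^\Phi)(\Phi^{-1}(w_1),\Phi^{-1}(w_2)).$$

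**Proposition 5.2** *Under Assumptions 1 to 4, with $\Phi$ continuous, $\hat{\mathbb Z}_n^2\rightsquigarrow\mathbb Z_{\mathfrak C}$ in $\ell^\infty(I)$ if and only if $\|\beta_n\|\to0$.*

**Proof.** Repeat the proof of part 2 of Theorem 4.1, using only the first assertion of Lemma 4.2. This gives $\hat{\mathbb Z}_n^2-\beta_n\rightsquigarrow\mathbb Z_{\mathfrak C}$, and hence sufficiency.

Conversely, suppose that $\hat{\mathbb Z}_n^2\rightsquigarrow\mathbb Z_{\mathfrak C}$, and let $w^n\to w$ along a subsequence. The limit has continuous paths, so both $\hat{\mathbb Z}_n^2(w^n)$ and $\hat{\mathbb Z}_n^2(w^n)-\beta_n(w^n)$ converge in law to $\mathbb Z_{\mathfrak C}(w)$. The constants $\beta_n(w^n)$ must then tend to zero. As $I$ is compact, $\|\beta_n\|\to0$. ■

**Example 2: a rough transformation.** Let $\Phi(x)=\frac12+x+|x|^{5/4}$ near zero, and extend it with a positive continuous derivative and logistic tails. Then $\Phi'$ and $\Phi'^2/\Phi$ are bounded. Take $h=n^{-1/3}$ and a symmetric, compactly supported kernel. For large $n$,

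$$\beta_n(\tfrac12,1)=n^{1/12}\int|s_1|^{5/4}k(s)\,ds\longrightarrow\infty.$$

Convergence therefore fails under the original conditions on $\Phi$, even for uncensored data with independent components.

# 6 Appendix

## 6.1 Proof of Lemma 2.1

The idea is that a tight limit can jump only at countably many fixed places, whereas $\mathbb H_n$ almost surely does not jump at any given place.

For $f\in\ell^\infty(\mathbb R^2)$ and $s\in[0,1]$, let

$$J(f,s)=\lim_{\varepsilon\downarrow0}\ \sup\big\{|f(x,y)-f(x',y)|:\ y\in\mathbb R,\ |F_1(x)-s|<\varepsilon,\ |F_1(x')-s|<\varepsilon\big\}.$$

Since $|J(f,s)-J(g,s)|\le2\|f-g\|$, each set $E_s=\{f:J(f,s)=0\}$ is closed. So is the set $E$ of functions that belong to $E_s$ for all but countably many $s$.

We have $|F(x,y)-F(x',y)|\le|F_1(x)-F_1(x')|$, and the step function $\mathbb F_n(\cdot,y)$ jumps only at the points $T_{1i}$. Hence $\mathbb H_n\in E_s$ unless $s$ equals one of the uniform variables $F_1(T_{1i})$. Thus $\mathbb H_n\in E$, and $\mathbb H_n\in E_s$ almost surely for each fixed $s$. By the portmanteau theorem for closed sets, $\mathbb G_F$ lies in each of these sets with probability one.

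By tightness, $\mathbb G_F$ lies almost surely in the closure of a fixed countable subset of $E$. So there is a fixed countable set $N$ such that, almost surely, $J(\mathbb G_F,s)=0$ for all $s\notin N$. The previous paragraph covers each $s\in N$. Therefore, almost surely, $J(\mathbb G_F,s)=0$ for every $s$.

By compactness of $[0,1]$, it follows that $\mathbb G_F(x,y)-\mathbb G_F(x',y)\to0$ uniformly as $|F_1(x)-F_1(x')|\to0$. The same holds in the second coordinate. Hence $\mathbb G_F=\mathbb Z^*\circ\mathbf F$, with $\mathbb Z^*$ uniformly continuous on the range of $\mathbf F$. This range contains $(0,1)^2$, so $\mathbb Z^*$ has a unique continuous extension to $I$.

For the last assertion, apply the continuous map $f\mapsto\limsup_{x\to\infty}f(x,x)$ to $\mathbb H_n$. ■

## 6.2 Proof of Lemma 4.3

**1. First derivatives of $\mathfrak C$.** For $u$ in a compact subinterval of $(0,1)$, $|\partial_2\partial_1\mathfrak C(u,v)|$ is at most a constant times the integrable function $\{v(1-v)\}^{-1/2}$. So $\partial_1\mathfrak C(u,v)$ converges locally uniformly in $u$ as $v\to0$ or $v\to1$. Since $\mathfrak C(\cdot,v)$ also converges, the limits are the derivatives of $\mathfrak C(\cdot,0)$ and $\mathfrak C(\cdot,1)$. This proves Assumption 2 for $j=1$, and the case $j=2$ is symmetric.

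**2. A bound on $\Phi'$.** We use the classical inequality associated with Glaeser (1963). Let $\lambda>0$ be a Lipschitz constant of $\Phi'$. For all real $x$ and $z$,

$$0\le\Phi(x+z)\le\Phi(x)+z\Phi'(x)+\lambda z^2/2.$$

Taking $z=-\Phi'(x)/\lambda$ gives $\Phi'^2\le2\lambda\Phi$. The same argument applies to $1-\Phi$, so

$$\Phi'^2\le4\lambda\,\Phi(1-\Phi). \tag{6.1}$$

**3. The gradient of $F^\Phi$.** Let $O$ be the open interval on which $0<\Phi<1$. For all $(x,y)\in\mathbb R^2$,

$$\partial_1F^\Phi(x,y)=\partial_1\mathfrak C(\Phi(x),\Phi(y))\,\Phi'(x).$$

For $x\in O$, this is the chain rule. For $x\notin O$, both sides vanish, because $\Phi'(x)=0$ and $\mathfrak C$ is Lipschitz. The right-hand side is continuous, since its first factor is bounded and can be discontinuous only where the second vanishes.

On $O^2$ this function is locally Lipschitz. By (6.1) and Assumption 5, its partial derivatives in $x$ and $y$ are bounded, wherever they exist, by $4\lambda M+\lambda$ and $4\lambda M$. It is therefore Lipschitz on $O^2$, and by continuity on $\overline O^{\,2}$. Its value does not change when $x$ and $y$ are replaced by their nearest points in $\overline O$, so it is Lipschitz on $\mathbb R^2$. The same argument applies to $\partial_2F^\Phi$. ■
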